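# Coarser Quantized Bisimulations for Fast-Sampled Switched Systems using Diophantine Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many cells a quantizer needs if an approximate bisimulation between a switched system and a symbolic model is to depend only on the quantized state. Consider $m$ modes in $\mathbb R^n$ that contract a common quadratic norm, a sampling period $\tau$ and a small precision $\varepsilon$. Girard's lattice construction uses of order $(\tau\varepsilon)^{-n}$ cells in a bounded region. We give a construction, valid under a general common Lyapunov function, whose order is never larger. For $m>n$ contracting $C^2$ modes, almost every choice of their constant terms and $\tau\le\varepsilon$, it uses $\varepsilon^{-2n}+\tau^{-n}\varepsilon^{-n(m-n)/m}$ cells up to powers of $\log(1/\varepsilon)$. Up to such factors, no approximately bisimilar model is smaller. For $m=n$ contracting $C^1$ modes whose determinant vanishes transversally inside the region, and $\tau\le c\,\varepsilon^{2n+1}$, the optimal order is exactly $\tau^{-n}\log(1/\varepsilon)$. The upper bounds carry over to the memory of quantized safety and reachability controllers.

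## 1. Introduction

Incrementally stable switched systems have approximately bisimilar symbolic models of any precision [2, 3], and controllers designed for these models can be transferred to the system [4]. The main theorem of Girard [1] shows that the bisimulation relation can be chosen to depend on the continuous state only through a lattice quantizer. The controllers then become tables that can be computed offline. For a system that contracts a quadratic norm, the table and the model both have of order $(\tau\varepsilon)^{-n}$ entries.

Several methods address this cost. Multi-scale models [5] explore fine lattices only where a given specification requires them. Models built from mode sequences [6] need no lattice, but their size is exponential in $1/\tau$. Multirate sampling [7] reduces the number of transitions by a factor that stays bounded as $\tau,\varepsilon\to0$, and [8] optimizes the aspect ratio of a grid. Lower bounds are known for the average distortion of abstractions of autonomous systems [9] and for approximate counting [10]. We know of no published result that determines the joint dependence on $\tau$ and $\varepsilon$.

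Our first contribution, Theorem 1, strengthens the theorem of [1]. The model is still obtained by quantizing successors and the relation is still quantized, but the cells are adapted to the arithmetic of the vector fields. A lattice keeps every rounding error of order $\tau\varepsilon$. We allow much larger errors, and place the cell walls so that these errors cannot accumulate.

The second contribution consists of matching lower bounds, valid for all approximately bisimilar models. For smooth contracting systems and small $\varepsilon$, the optimal orders are as follows.

| Systems | Sampling | Optimal order |
|---|---|---|
| $m>n$, almost all constant terms (Theorem 2) | $\tau\le\varepsilon$ | $\varepsilon^{-2n}+\tau^{-n}\varepsilon^{-n(m-n)/m}$, up to powers of $\log(1/\varepsilon)$ |
| $m=n$, determinant of the modes vanishing transversally inside the region (Theorem 3) | $\tau\le c\,\varepsilon^{2n+1}$ | $\tau^{-n}\log(1/\varepsilon)$ |

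The second row applies to the building model of [1]. These results are asymptotic, and we obtain no gain when $\tau$ is of order $\varepsilon$ or larger.

Some ingredients come from elsewhere. The link between rational relations among inputs and lattices of reachable states is studied in [11]. We use the transference theorem of [12] and classical arguments of Diophantine approximation [13]. The lower bounds combine a potential defined by maximizing over automaton states, in the spirit of [10], with the inequality between Steiner point and mean width used in [14].

## 2. Symbolic Models with Adapted Quantizers

### 2.1. Switched systems

Let
$$\Sigma:\quad \dot{\mathbf x}(t)=f_{\mathbf p(t)}(\mathbf x(t)),\qquad \mathbf x(t)\in\mathbb R^n,\quad \mathbf p(t)\in P=\{1,\dots,m\}.$$
As in [2], each $f_p$ is locally Lipschitz and forward complete. Its flow is $\phi_p^t$, and $\phi_p=\phi_p^\tau$. The $n\times m$ matrix with columns $f_p(x)$ is denoted $F(x)$. Norms are Euclidean unless indicated, $B(x,r)$ is a closed ball, and $\mathbf 1=(1,\dots,1)^\top$.

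**Assumption A.** There are a locally Lipschitz function $V$, a $\mathcal K_\infty$ function $\underline\alpha$ and $\kappa>0$ such that, for all $x,y,p$ and $t\ge0$,
$$V(x,x)=0,\qquad V(x,y)\ge\underline\alpha(\|x-y\|),\qquad V(\phi_p^t(x),\phi_p^t(y))\le e^{-\kappa t}V(x,y).$$

The common Lyapunov functions of [1] satisfy this assumption. The global modulus of continuity required there is not needed.

We call $\Sigma$ *contracting* if, for some positive definite $H$ and some $\kappa>0$,
$$(x-y)^\top H(f_p(x)-f_p(y))\le-\kappa\,(x-y)^\top H(x-y)\quad\text{for all }x,y,p.$$
After scaling $H$, Assumption A then holds with $V(x,y)=\|H^{1/2}(x-y)\|$ and $\underline\alpha(r)=r$. For $b=(b_1,\dots,b_m)\in\mathbb R^{n\times m}$, let $\Sigma_b$ have modes $f_p+b_p$. It is contracting whenever $\Sigma$ is.

We fix a compact convex region $Y$ with nonempty interior, and a closed ball $\Omega$ containing all points within distance $6$ of $Y$. On $\Omega$, let $M\ge1$ bound every $\|f_p\|$, and let $L\ge1$ be a Lipschitz constant of every $f_p$ and of $V$ in each argument. Positive constants $c,C$ may depend on $\Sigma$, $Y$ and the data of Assumption A. They may change from line to line, but never depend on $\tau$, $\varepsilon$ or other discretization parameters.

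### 2.2. Symbolic models

A *model* has a state set $X$, a transition map $\mathcal S:X\times P\to2^X$ and an output map $\mathcal O:X\to\mathbb R^n$. The sampled system $T_\tau(\Sigma)$ has states $\mathbb R^n$, transitions $x\mapsto\phi_p(x)$ and identity output. It is deterministic with all modes enabled, so the approximate bisimilarity of [1, 3] takes the following form.

**Definition 1.** A relation $\mathcal R\subseteq\mathbb R^n\times X$ is an *$\varepsilon$-bisimulation* if every $x\in\mathbb R^n$ and every $q\in X$ occurs in it and, for all $(x,q)\in\mathcal R$ and $p\in P$:

1. $\|x-\mathcal O(q)\|\le\varepsilon$;
2. $\mathcal S(q,p)\neq\emptyset$, and $(\phi_p(x),q')\in\mathcal R$ for all $q'\in\mathcal S(q,p)$.

A *quantizer* is a map $Q:\mathbb R^n\to\mathbb R^n$ with countable range and $Q\circ Q=Q$. Its fibres are its *cells*. It defines a deterministic model $T_{\tau,Q}(\Sigma)$ with states $Q(\mathbb R^n)$, transitions $q\mapsto Q(\phi_p(q))$ and identity output. Write $\mathcal R(x)=\{q:(x,q)\in\mathcal R\}$. The relation is *$Q$-quantized* if $\mathcal R(x)=\mathcal R(Q(x))$ for all $x$.

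We use two measures of size:

- $N_Q(\tau,\varepsilon)$ is the least $|Q(Y)|$ among quantizers for which $T_{\tau,Q}(\Sigma)$ has a $Q$-quantized $\varepsilon$-bisimulation.
- $N_S(\tau,\varepsilon)$ is the least number of states with output in $Y$ among all models that have an $\varepsilon$-bisimulation.

Clearly $N_S\le N_Q$.

### 2.3. Quantizers built from frames

Let $0<\tau\le h\le\delta$, and suppose $\rho=(\sqrt n+2M+1)h\le1$. Here $\delta$ is the tolerated drift per unit time, and $h$ is the time over which rounding errors are summed.

**Definition 2.** A *$K$-frame* at $z$ is a set $\Xi$ of at most $2n$ vectors such that, for some $\lambda>0$ with $\tau\le K\lambda\delta h$:

- (F1) $\max_{\xi\in\Xi}\xi\cdot v\ge\lambda\|v\|$ for all $v\in\mathbb R^n$;
- (F2) for all $\xi\in\Xi$ and $p\in P$, some integer $k_{\xi,p}$ satisfies $0\le k_{\xi,p}-\xi\cdot f_p(x)\le K\lambda\delta$ for all $x\in B(z,\rho)$.

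Thus each mode advances $\xi\cdot x/\tau$ by slightly less than an integer in one period.

For $z\in h\mathbb Z^n$ let $D_z=z+[0,h)^n$. Let $Z$ consist of the points of $h\mathbb Z^n$ within distance $4$ of $Y$. The *neighbours* of $z$ are the $z'\in Z$ with $\|z'-z\|\le2\rho$; there are at most $C$ of them. Given frames $\Xi_{z'}$ for $z'\in Z$, the *label* of $x\in D_z$ consists of $z$ and the integers
$$\lfloor\xi\cdot x/\tau\rfloor,\qquad \xi\in\Xi_{z'},\quad z'\text{ a neighbour of }z.$$
In particular, the label of each point of $B(z',\rho)$ includes the integers given by $\Xi_{z'}$.

**Lemma 1.** *Under Assumption A, for each $K\ge1$ there is $c_K>0$ with the following property. If $\varepsilon\le1$, $\tau\le h\le\delta\le c_K\underline\alpha(\varepsilon)$ and each $z\in Z$ is given a $K$-frame, then $N_Q(\tau,\varepsilon)$ is at most the number of labels occurring in $Y$.*

**Proof.** Take $c_K$ small enough that $\rho\le1$ and $3K\delta\le1$. In $Y$, the cells are the level sets of the label. Outside $Y$, subdivide the level sets into countably many cells so small that
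$$V(x',y')\le V(x,y)+\delta\tau \tag{1}$$
whenever $x,y\notin Y$, $\|x-y\|\le1$, and $x',y'$ lie in the respective cells of $x,y$. This is possible because $V$ is uniformly continuous on bounded sets. Let $Q$ select a point in each cell.

A *chain* with modes $p_0,p_1,\dots$ is a finite sequence $y_0,y_1,\dots$ with $Q(y_{i+1})=Q(\phi_{p_i}(y_i))$.

*Step 1: short chains.* Let $N=\lceil h/\tau\rceil$, so that $h\le N\tau\le2h$. For a chain starting in $D_z$ with $z\in Z$, put
$$d_i=\phi_{p_i}(y_i)-y_i,\qquad E_j=y_j-y_0-\sum_{i<j}d_i.$$
We claim that $\|E_j\|\le3K\delta h$ for $j\le N$. Suppose this holds for all $i<j$, so that $\|E_i\|\le h$. Then, successively for $i=0,\dots,j-1$, the arc from $y_i$ to $\phi_{p_i}(y_i)$ stays within distance $\sqrt n\,h+h+M(i+1)\tau\le\rho$ of $z$. Integrating (F2) along it gives, for $\xi\in\Xi_z$,
$$0\le k_{\xi,p_i}-\xi\cdot d_i/\tau\le K\lambda\delta.$$
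The points $y_{i+1}$ and $y_i+d_i$ have the same label, so
$$\lfloor\xi\cdot y_{i+1}/\tau\rfloor\le\lfloor\xi\cdot y_i/\tau\rfloor+k_{\xi,p_i}.$$
Summing over $i<j$ yields $\xi\cdot E_j\le\tau+K\lambda\delta j\tau\le3K\lambda\delta h$. Now (F1) proves the claim.

Let $x_j$ be the exact trajectory from $y_0$ with the same modes. Then
$$\|y_j-x_j\|\le\|E_j\|+(e^{L\tau}-1)\sum_{i<j}\|y_i-x_i\|,$$
and the discrete Gronwall inequality gives
$$\|y_j-x_j\|\le3Ke^{2L}\delta h,\qquad j\le N. \tag{2}$$

*Step 2: long chains.* Take two chains $y_i,y_i'$ with the same modes that start in a common cell, and put $V_i=V(y_i,y_i')$. Set
$$C_1=6KLe^{2L},\qquad C_2=\frac{\max\{C_1,L\sqrt n\}}{1-e^{-\kappa}},$$
and require $c_K\le1/(C_1+C_2)$. We have $V_0\le C_2\delta$, by the Lipschitz bound if $y_0\in Y$ and by (1) otherwise.

Suppose $V_i\le C_2\delta$, which implies $\|y_i-y_i'\|\le1$. If $\operatorname{dist}(y_i,Y)\le2$, then (2) applies to both chains from time $i$, so
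$$V_{i+j}\le e^{-\kappa j\tau}V_i+C_1\delta h,\qquad j\le N.$$
Otherwise, since $M\tau<1$, the points $\phi_{p_i}(y_i)$ and $\phi_{p_i}(y_i')$ lie outside $Y$. They are at distance at most $1$ by Assumption A, so (1) gives
$$V_{i+1}\le e^{-\kappa\tau}V_i+\delta\tau. \tag{3}$$
For $0\le t\le1$ we have $1-e^{-\kappa t}\ge(1-e^{-\kappa})t$. The bound $C_2\delta$ is therefore recovered at time $i+N$ in the first case and at time $i+1$ in the second. In between, $V$ is at most $(C_1+C_2)\delta\le\underline\alpha(\varepsilon)$. Hence $\|y_i-y_i'\|\le\varepsilon$ for all $i$.

*Step 3: the relation.* Let $\mathcal R$ consist of the pairs $(x,q)\in\mathbb R^n\times Q(\mathbb R^n)$ that are the endpoints of two chains with the same modes starting in a common cell. It contains every pair $(x,Q(x))$. Step 2 gives condition 1 of Definition 1. Extending the two chains by $\phi_p(x)$ and $Q(\phi_p(q))$ gives condition 2. Finally, the last point of a chain can be replaced by any point of its cell, so $\mathcal R$ is $Q$-quantized. ∎

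### 2.4. The approximation theorem

Short frame vectors give large cells. Their length is governed by
$$\psi_\delta(x)=\min_{k\in\mathbb Z^m\setminus\{0\}}\sqrt{\|F(x)k\|^2+\delta^2\|k\|^2},\qquad J(\delta)=\int_Y\psi_\delta(x)^{-n}\,dx.$$
We always have $\psi_\delta\ge\delta$. The two are comparable only where a short integer combination of the modes nearly vanishes.

**Lemma 2.** *Let $h=\delta$ and $K=4\sqrt n\,(2L\rho/h+1)$, which is a constant. Every $z\in Z$ has a $K$-frame whose vectors have norm at most $2R_z$, where*
$$R_z=\max\{m\sqrt n/\psi_\delta(z),\ \tau/\delta^2\}.$$

**Proof.** Write $F=F(z)$ and $R=R_z$, and put
$$\lambda=\frac{R}{2\sqrt n},\qquad s=R(2L\rho+\delta),\qquad \Gamma=F^\top F+\delta^2\mathrm{Id}.$$
Then $2s=K\lambda\delta$ and $\tau\le R\delta^2\le K\lambda\delta h$.

Banaszczyk's theorem [12] states that the covering radius of a full-rank lattice in $\mathbb R^m$, multiplied by the length of a shortest nonzero vector of its dual, is at most $m/2$. The dual of $\Gamma^{-1/2}\mathbb Z^m$ is $\Gamma^{1/2}\mathbb Z^m$, whose shortest length is $\psi_\delta(z)$. So for every $y\in\mathbb R^m$ there is $k\in\mathbb Z^m$ such that $v=\Gamma^{-1}(k-y)$ satisfies
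$$\|Fv\|^2+\delta^2\|v\|^2=\|\Gamma^{-1/2}(k-y)\|^2\le\lambda^2.$$

For each basis vector $e_i$ and each sign, apply this to $y=\pm RF^\top e_i+s\mathbf 1$, and set $\xi=\pm Re_i+Fv$. These $2n$ vectors lie within distance $\lambda$ of the vectors $\pm Re_i$, which gives (F1) and $\|\xi\|\le2R$. Moreover,
$$k-F^\top\xi=s\mathbf 1+\delta^2v,\qquad\|\delta^2v\|\le R\delta.$$
On $B(z,\rho)$ we have $|\xi\cdot(f_p(x)-f_p(z))|\le2RL\rho$. Hence $0\le k_p-\xi\cdot f_p(x)\le2s$ there, which is (F2). ∎

**Theorem 1.** *Under Assumption A there is $C$ such that the following holds for all $\tau,\varepsilon\in(0,1]$, with $a=\underline\alpha(\varepsilon)$. There are a quantizer $Q$ and a $Q$-quantized $\varepsilon$-bisimulation between $T_\tau(\Sigma)$ and $T_{\tau,Q}(\Sigma)$ with*
$$|Q(Y)|\le C\min\big\{(\tau a)^{-n},\ a^{-2n}+\tau^{-n}J(a)\big\}.$$

**Proof.** Let $\delta=ca$, with $c\le1$ small enough for Lemma 1 and the constant $K$ of Lemma 2.

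For the first bound, split $Y$ into at most $C(\tau\delta)^{-n}$ cells of diameter at most $\delta\tau/(2L)$. Split its complement finely enough that (1) holds for all $x,y$ with $\|x-y\|\le1$. Then $V_0\le\delta\tau$ and (3) applies at every step, so Steps 2 and 3 above give the relation. If $\tau>\delta$, this also proves the second bound.

Let $\tau\le\delta$, and use Lemmas 1 and 2 with $h=\delta$. For $x,x'\in\Omega$ we have $\|(F(x)-F(x'))k\|\le\sqrt m\,L\|x-x'\|\|k\|$, and therefore
$$\psi_\delta(x')\le\big(1+\sqrt m\,L\|x-x'\|/\delta\big)\,\psi_\delta(x). \tag{4}$$
Suppose $D_z$ meets $Y$. By (4), $R_{z'}\le CR_z$ for every neighbour $z'$ of $z$. Each integer in the label thus takes at most $C$ values on a cube of side $\tau/R_z\le\delta$. Covering $D_z$ by such cubes shows that it carries at most
$$C(\delta R_z/\tau)^n\le C\delta^n\big(\delta^{-2n}+\tau^{-n}\psi_\delta(z)^{-n}\big)$$
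labels.

Since $Y$ is a convex body, the sets $Y\cap B(z,2\sqrt n\,\delta)$ have volume at least $c\delta^n$. They also have bounded overlap. By (4), the total number of labels is at most $C(\delta^{-2n}+\tau^{-n}J(\delta))$. Finally, $\psi_{ca}\ge c\psi_a$ gives $J(\delta)\le CJ(a)$. ∎

Let us compare with [1, Theorem 1]. There, $Q$ is a lattice quantizer with error $\eta$, the function $\gamma$ is a global modulus of continuity of $V$, and the requirement is
$$\varepsilon\ge\eta+\underline\alpha^{-1}\Big(\frac{\gamma(2\eta)+\gamma(\eta)e^{-\kappa\tau}}{1-e^{-\kappa\tau}}\Big).$$
This implies $\gamma(2\eta)\le\kappa\tau a$. Subdividing a unit segment gives $\underline\alpha(1)\le\lceil1/(2\eta)\rceil\gamma(2\eta)$, so $\eta\le C\tau a$. That quantizer therefore has at least $c(\tau a)^{-n}$ cells meeting $Y$. Theorem 1 is never worse in order, and is better whenever $\tau\ll a$ and $J(a)\ll a^{-n}$. Section 4.1 shows that the latter condition is typical.

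## 3. Quantized Switching Controllers

The synthesis procedure of [1] applies to the new quantizers. Let $Y_T\subseteq Y_S\subseteq Y$ be compact, and write $\mathrm{Cont}_\varepsilon(E)=\{y:B(y,\varepsilon)\subseteq E\}$.

A *controller* assigns a set of modes to each state. It is a *safety controller* for $Y_S$ if every state where it enables a mode has output in $Y_S$, and enabled modes lead only to such states. The *entry time* of a state is the worst-case number of steps the controlled system takes to reach $Y_T$ while staying in $Y_S$. Controllers act on sets of states by union.

**Corollary 1.** *Let $Q,\mathcal R$ be given by Theorem 1, and let $\mathcal K_\varepsilon$ be a controller for $T_{\tau,Q}(\Sigma)$.*

1. *If $\mathcal K_\varepsilon$ is a safety controller for $\mathrm{Cont}_\varepsilon(Y_S)$, then $\mathcal C(x)=\mathcal K_\varepsilon(\mathcal R(x))$ is a safety controller for $T_\tau(\Sigma)$ and $Y_S$.*
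2. *If $\mathcal K_\varepsilon$ enables a mode everywhere and has entry time $\mathcal T$ for $\mathrm{Cont}_\varepsilon(Y_S)$ and $\mathrm{Cont}_\varepsilon(Y_T)$, then $\mathcal C(x)=\mathcal K_\varepsilon(\arg\min_{\mathcal R(x)}\mathcal T)$ has entry time at most $\min_{\mathcal R(x)}\mathcal T$ from $x$.*

*In both cases $\mathcal C=\mathcal C\circ Q$, so on $Y_S$ the controller is a table with at most $|Q(Y)|$ entries.*

**Proof.** Statements 1 and 2 hold for any $\varepsilon$-bisimulation, by [4, Theorems 1 and 3]. Both controllers depend on $x$ only through $\mathcal R(x)=\mathcal R(Q(x))$. ∎

Once the frames are stored, computing a label takes a number of scalar products bounded independently of $\tau$ and $\varepsilon$. In contrast with [1], the relation is defined by a reachability condition on pairs of cells and has no closed formula.

## 4. Optimal Complexity

### 4.1. The Diophantine integral

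Put $\nu=n(m-n)/m$. Let $J_0(\delta)=\delta^{-\nu}$ if $m>n$, and $J_0(\delta)=\log^2(1/\delta)$ if $m\le n$. We call $\Sigma$ *nondegenerate* if its modes are $C^1$ and $\sum_pu_pDf_p(x)$ is invertible whenever $x\in Y$, $u\ne0$ and $F(x)u=0$.

**Proposition 1.** *(a) If $\Sigma$ is nondegenerate, then $J(\delta)\le CJ_0(\delta)$ for all $\delta\le1/2$.*

*(b) For any $\Sigma$ and Lebesgue-almost every $b$, there is $C_b$ such that $\Sigma_b$ satisfies $J(\delta)\le C_bJ_0(\delta)\log^2(1/\delta)$ for all $\delta\le1/2$.*

**Proof.** Consider any matrix-valued function $F$ on a space of finite measure $\mu$ such that
$$\mu\{\|Fu\|\le t\}\le Ct^n\quad\text{for all }t>0\text{ and all unit }u\in\mathbb R^m. \tag{5}$$
A union bound gives
$$\mu\{\psi_\delta\le t\}\le Ct^n\sum_{0<\|k\|\le t/\delta}\|k\|^{-n}.$$
This is at most $Ct^m\delta^{n-m}$ if $m>n$, and at most $Ct^n\log(1/\delta)$ if $m\le n$ and $t\le1$. Now write
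$$\int\psi_\delta^{-n}d\mu=n\int_\delta^\infty t^{-n-1}\mu\{\psi_\delta\le t\}\,dt.$$
Use the preceding estimate up to $t=\delta^{(m-n)/m}$ in the first case and up to $t=1$ in the second. Use the total mass beyond. The result is at most $CJ_0(\delta)$.

For (a), each point of $Y\times\mathbb S^{m-1}$ has a product neighbourhood on which either $\|F(x)u\|\ge c$ or $\|F(x)u-F(x')u\|\ge c\|x-x'\|$. By compactness, (5) holds for Lebesgue measure on $Y$.

For (b), let $\mathcal B$ be a ball in $\mathbb R^{n\times m}$. By Fubini's theorem, (5) holds for $(x,b)\mapsto F(x)+b$ on $Y\times\mathcal B$. Thus $\int_{\mathcal B}J_b(\delta)\,db\le CJ_0(\delta)$, where $J_b$ is the integral associated with $\Sigma_b$. Consequently $\sum_{i\ge1}i^{-2}J_b(2^{-i})/J_0(2^{-i})$ is finite for almost every $b$. Monotonicity of $J_b$ extends the bound from dyadic $\delta$ to all $\delta$. ∎

### 4.2. Lower bounds

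An arbitrary model need not arise from rounding. We first show that it nevertheless yields a point set that is nearly invariant under the dynamics, on average.

Fix a closed ball $B$ in the interior of $Y$; constants may now depend on $B$. For a word $w$ of modes, $\phi_w$ is the corresponding composition of the maps $\phi_p$, and its *duration* is $\tau|w|$. We may assume $N_S=N_S(\tau,\varepsilon)<\infty$. We write $t_+=\max\{t,0\}$.

**Lemma 3.** *Let $\varepsilon,\theta\le c$ and $0\le r\le mM\varepsilon$. Let $w_0$ have duration at most $\theta$, and put $z^+=\phi_{w_0}(z)$. There are a set $\Pi\subset\mathbb R^n$ with $|\Pi|\le N_S$ and a continuous $G\ge0$ with $\int_BG\le C\varepsilon\theta$ such that the following holds. For every $z\in B$, some $y\in\Pi-z$ satisfies*
$$\operatorname{dist}(y+\phi_w(z),\Pi)+(\|y\|-r)_+-(\|y+\phi_w(z)-z^+\|-r)_+\le G(z) \tag{6}$$
*for all words $w$ of duration at most $\theta$.*

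**Proof.** Take a model attaining $N_S$, and let $X_Y$ be its set of states with output in $Y$. Put $A_q=\{x:(x,q)\in\mathcal R\}$. Fix one successor for each state and mode, and let $qw$ be the state reached from $q$ by $w$. By Definition 1,
$$\emptyset\ne A_q\subseteq B(\mathcal O(q),\varepsilon),\qquad\phi_w(A_q)\subseteq A_{qw}.$$
Let $\chi_q(u)=\sup_{x\in A_q}u\cdot x$. With $du$ the uniform probability measure on $\mathbb S^{n-1}$, define the Steiner point and a multiple of the mean width:
$$s(q)=n\int\chi_q(u)\,u\,du,\qquad\omega(q)=n\int\chi_q(u)\,du.$$
We have $n\int(u\cdot v)u\,du=v$ and $\chi_q(u)+\chi_q(-u)\ge0$. Hence $\|s(q)-\mathcal O(q)\|\le n\varepsilon$ and $0\le\omega(q)\le n\varepsilon$. Set $\Pi=s(X_Y)$ and
$$\Psi(z)=\max_{q\in X_Y}\big[2\omega(q)-(\|s(q)-z\|-r)_+\big].$$
Let $B'$ be $B$ with its radius increased by $M\theta$. Every point of $B'$ is related to a state of $X_Y$, so $-(n+1)\varepsilon\le\Psi\le2n\varepsilon$ on $B'$.

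For $z\in B$, take a maximizing $q$ and put $y=s(q)-z$. The bounds on $\Psi$ and $\omega$ give $\|y\|\le r+(3n+1)\varepsilon$. Thus $A_q\subseteq B(z,C\varepsilon)$, and $qw\in X_Y$ when $c$ is small. Put $v=\phi_w(z)-z$. By Gronwall's inequality, for $x\in A_q$,
$$\|\phi_w(x)-x-v\|\le(e^{L\theta}-1)\|x-z\|\le\beta,\qquad\text{where }\beta=C\varepsilon\theta.$$
The function $g(u)=\chi_{qw}(u)-\chi_q(u)-u\cdot v+\beta$ is therefore nonnegative. As in [14], it follows that $\Delta=s(qw)-s(q)-v$ satisfies
$$\|\Delta\|=\Big\|n\int g(u)\,u\,du\Big\|\le n\int g(u)\,du=\omega(qw)-\omega(q)+n\beta.$$
Now $s(qw)=y+\phi_w(z)+\Delta$. Using $qw$ in the maximum that defines $\Psi(z^+)$ gives
$$\Psi(z^+)\ge2\omega(q)+\|\Delta\|-2n\beta-(\|y+\phi_w(z)-z^+\|-r)_+.$$
Since $\operatorname{dist}(y+\phi_w(z),\Pi)\le\|\Delta\|$, this proves (6) with $G(z)=\Psi(z^+)-\Psi(z)+2n\beta$. Taking $w=w_0$ shows that $G\ge0$.

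Finally, $\|z_1^+-z_2^+\|\ge e^{-L\theta}\|z_1-z_2\|$ on $B$. So for every Borel function $\varphi\ge0$,
$$\int_B\varphi(z^+)\,dz\le e^{nL\theta}\int_{B'}\varphi. \tag{7}$$
Apply this to $\varphi=\Psi+(n+1)\varepsilon$. Since $\varphi\le C\varepsilon$ and $\operatorname{vol}(B'\setminus B)\le C\theta$, we obtain $\int_BG\le C\varepsilon\theta$. ∎

We apply this lemma twice. The first application varies how often each mode occurs in a word. For $m\ge n$, let $\sigma(z)$ be the $n$-th singular value of $F(z)$.

**Lemma 4.** *Let $m\ge n$, $\varepsilon\le c$ and $t\in(0,1]$, and let $\ell\ge1$ be an integer with $\ell\tau\le\varepsilon$. Let $W$ be the set of $z\in B$ such that $\sigma(z)\ge8mM/\ell$ and $\|F(z)j\|\ge t$ for all $j\in\mathbb Z^m$ with $0<\|j\|_\infty\le2\ell$. There is a set $B_0$ of volume at most $C\varepsilon\ell/t$ such that*
$$N_S\ge c\,\tau^{-n}\ell^{m-n}\int_{W\setminus B_0}\det\big(F(z)F(z)^\top\big)^{-1/2}dz.$$

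**Proof.** For $j\in\mathbb Z^m$ with $\|j\|_\infty\le\ell$, let $w_j$ be a word in which each mode $p$ occurs $\ell+j_p$ times. Apply Lemma 3 to $w_0$, with $\theta=2m\ell\tau$ and $r=mM\tau$. We have
$$\|\phi_{w_j}(z)-z^+-\tau F(z)j\|\le C\theta^2\le C\varepsilon\theta.$$
After adding $C\varepsilon\theta$ to $G$, and writing $F=F(z)$, inequality (6) becomes
$$\operatorname{dist}(z^++y+\tau Fj,\Pi)+(\|y\|-r)_+-(\|y+\tau Fj\|-r)_+\le G(z). \tag{8}$$
Let $B_0=\{G\ge\tau t/2\}$. Markov's inequality bounds its volume as required.

Fix $z\in W\setminus B_0$. We use two facts:

- Every $v$ with $\|v\|\le4r$ equals $\tau Fu$ for a unique $u\perp\ker F$, and $\|u\|\le\ell/2$.
- Rounding $u\in[-\ell,\ell]^m$ to a nearest integer vector gives an admissible $j$ and changes $\tau Fu$ by at most $r/2$.

If $\|y\|\ge3r$, applying these facts to $v=-2ry/\|y\|$ gives $j$ with $\|y+\tau Fj\|\le\|y\|-3r/2$. Then (8) yields $G(z)\ge3r/2$, which contradicts $z\notin B_0$. So $\|y\|<3r$.

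Consider the $u\in\mathbb R^m$ with $\|y+\tau Fu\|\le r/2$ whose component in $\ker F$ has norm at most $\ell/2$. They form a subset of $[-\ell,\ell]^m$ of volume $c\,\ell^{m-n}\det(FF^\top)^{-1/2}$. Rounding them produces at least that many integer vectors $j$, all with $\|y+\tau Fj\|\le r$.

The corresponding points $z^++y+\tau Fj$ are at mutual distance at least $\tau t$, because $z\in W$. By (8), each is at distance less than $\tau t/2$ from $\Pi$. Hence
$$|\Pi\cap B(z^+,2r)|\ge c\,\ell^{m-n}\det(FF^\top)^{-1/2}.$$
Integrate over $W\setminus B_0$. By (7), the integral of the left side is at most $C|\Pi|\tau^n$. ∎

The second application varies the order of the modes. Write $[f,g]=Dg\,f-Df\,g$.

**Lemma 5.** *Suppose the modes are $C^2$ and the brackets $[f_p,f_{p'}]$ span $\mathbb R^n$ at an interior point of $Y$. Then $N_S\ge c\,\varepsilon^{-2n}$ for all $\tau\le\varepsilon\le c$.*

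**Proof.** Choose $B$ and pairs $(p_i,p_i')$, $1\le i\le n$, whose brackets are independent throughout $B$. Let $A\ge1$, and let $t\in[A\varepsilon,2A\varepsilon]$ be a multiple of $\tau$. The word $w_0$ applies $p_i,p_i',p_i',p_i$ for time $t$ each, successively for $i=1,\dots,n$.

Exchange either the first two or the last two blocks of the $i$-th group. By second-order Taylor expansion, the two resulting words satisfy
$$\phi_w(z)-z^+=\pm t^2[f_{p_i},f_{p_i'}](z)+O(t^3),$$
with opposite signs. So for small $t$ and any $y\ne0$, one of these $2n$ displacements $v$ has $\|v\|\le C_1t^2$ and $v\cdot y\le-c_1t^2\|y\|$. The constants do not depend on $A$. If $\|y\|\ge C_1^2t^2/c_1$, then
$$\|y+v\|\le\|y\|+\frac{2v\cdot y+\|v\|^2}{2\|y\|}\le\|y\|-\frac{c_1t^2}{2}.$$

Apply Lemma 3 with $r=0$ and $\theta=4nt$. It shows that $G(z)\ge c_1t^2/2$ wherever $\operatorname{dist}(z,\Pi)\ge C_1^2t^2/c_1$. On the other hand, $\int_BG\le C\varepsilon t\le Ct^2/A$. Fix $A$ large, and then take $\varepsilon$ small. Balls of radius $Ct^2$ about the points of $\Pi$ cover at least half the volume of $B$. Therefore $|\Pi|\ge c\,\varepsilon^{-2n}$. ∎

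**Remark 1.** These bounds also constrain quantizers used with other models. Suppose any model has a $Q$-quantized $\varepsilon$-bisimulation $\mathcal R$. By Definition 1, the pairs $(x,q)$ with $q\in Q(\mathbb R^n)$ and $\mathcal R(x)\cap\mathcal R(q)\neq\emptyset$ form a $2\varepsilon$-bisimulation for $T_{\tau,Q}(\Sigma)$. Hence $|Q(Y)|\ge N_S(\tau,2\varepsilon)$.

### 4.3. More modes than dimensions

**Theorem 2.** *Let $\Sigma$ be contracting with $m>n$ modes of class $C^2$, and put*
$$\Phi=\varepsilon^{-2n}+\tau^{-n}\varepsilon^{-n(m-n)/m}.$$

*(a) Suppose $\Sigma$ is nondegenerate and, at some interior point of $Y$, the matrix $F$ has rank $n$ and the brackets $[f_p,f_{p'}]$ span $\mathbb R^n$. Then, for all $\tau\le\varepsilon\le c$,*
$$c\,\Phi\le N_S\le N_Q\le C\,\Phi.$$

*(b) Without these extra hypotheses, for almost every $b$ there are $c,C$ such that $\Sigma_b$ satisfies, for all $\tau\le\varepsilon\le c$,*
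$$\frac{c\,\Phi}{\log^{2(m-n)/n}(1/\varepsilon)}\le N_S\le N_Q\le C\,\Phi\log^2(1/\varepsilon).$$

**Proof.** Let $\Lambda=1$ in case (a) and $\Lambda=\log^2(1/\varepsilon)$ in case (b). Proposition 1 gives $J(\varepsilon)\le C\Lambda\varepsilon^{-\nu}$, so the upper bounds follow from Theorem 1.

In case (b), fix an interior point $x_0$ of $Y$. The matrix $F(x_0)+b$ has rank $n$ for almost every $b$. Contraction makes $Df_m(x_0)$ invertible. For fixed $b_m$ and $p\le n$, the bracket $[f_p+b_p,f_m+b_m](x_0)$ equals $Df_m(x_0)b_p$ plus a constant. These $n$ brackets are therefore independent for almost every $b$. So the rank and bracket conditions hold in both cases.

Lemma 5 gives $N_S\ge c\,\varepsilon^{-2n}$. This suffices when $\tau\ge\varepsilon^{1+n/m}$, because then $\Phi\le2\varepsilon^{-2n}$.

Let $\tau\le\varepsilon^{1+n/m}$, and choose $B$ on which $F$ has rank $n$. For small constants $c_1,c_2$, put
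$$t=c_1\Lambda^{-1/n}\varepsilon^{(m-n)/m},\qquad\ell=\lfloor c_2t/\varepsilon\rfloor.$$
Then $\ell\tau\le\varepsilon$. Also $\ell\to\infty$ as $\varepsilon\to0$, so $\sigma\ge8mM/\ell$ on $B$ for small $\varepsilon$. Choose $c_1$ so that
$$\operatorname{vol}\{z\in B:\psi_\varepsilon(z)<2t\}\le(2t)^nJ(\varepsilon)\le\tfrac14\operatorname{vol}B.$$
Choose $c_2$ so that $2\sqrt m\,\varepsilon\ell\le t$ and, in Lemma 4, $\operatorname{vol}B_0\le\frac14\operatorname{vol}B$.

If $\psi_\varepsilon(z)\ge2t$ and $0<\|j\|_\infty\le2\ell$, then $\varepsilon\|j\|\le t$, which forces $\|F(z)j\|\ge t$. Thus $W\setminus B_0$ has at least half the volume of $B$, and Lemma 4 yields
$$N_S\ge c\,\tau^{-n}\ell^{m-n}\ge c\,\tau^{-n}\varepsilon^{-\nu}\Lambda^{-(m-n)/n}.\qquad∎$$

For these systems, and up to the logarithms in case (b), the lattice is optimal at $\tau=\varepsilon$. The period can then be lowered to $\varepsilon^{1+n/m}$ with no increase in the order of the optimal size. Below that value, the lattice is too large by a factor $\varepsilon^{-n^2/m}$.

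### 4.4. As many modes as dimensions

When $m=n$, the modes themselves provide coordinates, and the exact order can be found.

**Theorem 3.** *Let $\Sigma$ be contracting with $m=n$ modes of class $C^1$. Suppose $d=\det F$ has a zero in the interior of $Y$ and has nonzero gradient at all its zeros in $Y$. Then, for $\varepsilon\le c$ and $\tau\le c\,\varepsilon^{2n+1}$,*
$$c\,\tau^{-n}\log(1/\varepsilon)\le N_S\le N_Q\le C\,\tau^{-n}\log(1/\varepsilon).$$
*The lower bound holds for all $\tau\le\varepsilon^2$.*

**Proof.** *Lower bound.* Centre $B$ at a zero of $d$, and apply Lemma 4 with $\ell=\lceil\varepsilon^{-1/4}\rceil$ and $t=1/\ell$. Since $\sigma\ge c|d|$, the set $W$ contains $W'=B\cap\{|d|\ge C/\ell\}$. Using $d$ as a local coordinate gives $\int_{W'}|d|^{-1}\ge c\log\ell$. Removing $B_0$ lowers this integral by at most $C\varepsilon\ell^3$, which tends to zero.

*Frames.* Put $\delta=c\varepsilon$ and $h=\delta^{2n}$. We may assume $\tau\le\delta h$. Call $z\in Z$ *regular* if $|d(z)|\ge\delta^n$, and *singular* otherwise.

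At a regular $z$ we have $\|F(z)^{-1}\|\le C\delta^{-n}$, and hence
$$\|F(z)^{-1}F(x)-\mathrm{Id}\|\le C_1\delta\quad\text{for }\|x-z\|\le4\rho. \tag{9}$$
Take the vectors $\xi=F(z)^{-\top}(\pm e_i-2C_1\delta\mathbf 1)$. For small $\delta$, (9) gives $0\le\pm e_i\cdot e_p-\xi\cdot f_p(x)\le4C_1\delta$ on $B(z,\rho)$. For $v=F(z)u$,
$$\max_\xi\xi\cdot v\ge(1-2nC_1\delta)\|u\|_\infty\ge\frac{\|v\|}{2nM}.$$
So these vectors form a $K$-frame with $\lambda=1/(2nM)$ and constant $K$.

At a singular $z$, take $\xi=\pm e_i/\delta$. The oscillation of $\xi\cdot f_p$ on $B(z,\rho)$ is at most $2L\rho/\delta\le C$. So these vectors form a $K$-frame with $\lambda=1/(\sqrt n\,\delta)$ and constant $K$. By Lemma 1, it remains to count labels.

*Counting.* By the gradient hypothesis, $Y$ has a bounded neighbourhood $Y'$ such that
$$\operatorname{vol}\{x\in Y':d(x)\in I\}\le C\,\mathrm{length}(I)\quad\text{for all intervals }I\subseteq[-c,c]. \tag{10}$$
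Let $D_z$ meet $Y$. If $z'$ is a regular neighbour of $z$, then $D_z$ is covered by at most $Ch^n/(\tau^n|d(z')|)$ translates of the tile $\tau F(z')[0,1)^n$. By (9), each integer coming from a regular neighbour takes at most $C$ values on a tile. Each integer coming from a singular neighbour takes at most two values on a cube of side $\tau\delta$. There are three cases.

- *All neighbours are regular.* The cube carries at most $C\tau^{-n}\int_{D_z}|d|^{-1}$ labels and lies in $\{|d|\ge\delta^n/2\}$. By (10), these cubes contribute at most $C\tau^{-n}\log(1/\delta)$.
- *All neighbours are singular.* There are at most $C(\tau\delta)^{-n}$ labels per unit volume. These cubes lie in $\{|d|\le2\delta^n\}$ and have total volume at most $C\delta^n$. They contribute at most $C\tau^{-n}$.
- *Both kinds occur.* Covering each tile by $C\delta^{-n}$ cubes of side $\tau\delta$ gives at most $C\tau^{-n}\delta^{-2n}$ labels per unit volume. On these cubes, $|d|$ differs from $\delta^n$ by at most $Ch$, so their total volume is at most $C\delta^{2n}$. They contribute at most $C\tau^{-n}$.

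Adding the three contributions proves the upper bound. ∎

Corollary 1 holds for this quantizer too, with the same proof.

## 5. Examples

Consider the two-room building of [1] on $Y=[20,22]^2$:
$$\begin{aligned}\dot T_1&=0.05(T_2-T_1)+0.005(10-T_1)+0.0083(T_f-T_1)\,p,\\ \dot T_2&=0.05(T_1-T_2)+0.0033(10-T_2),\end{aligned}$$
with $p\in\{0,1\}$ and any heater temperature $T_f>22$. Both Jacobians are symmetric and negative definite, so the system is contracting. We have
$$\det F=-0.0083\,(T_f-T_1)\big(0.05(T_1-T_2)+0.0033(10-T_2)\big).$$
Its zeros in $Y$ form a segment through the interior point $(21.726,\,21)$, and its gradient does not vanish there. By Theorem 3, the optimal size for $\tau\le c\,\varepsilon^5$ has order $\tau^{-2}\log(1/\varepsilon)$. The lattice has order $\tau^{-2}\varepsilon^{-2}$.

This system is also nondegenerate. Suppose $\mu f_0+\mu'(f_1-f_0)$ vanishes at a point of $Y$, with $(\mu,\mu')\ne0$. Then $\mu\neq0$ and the second component of $f_0$ vanishes, so $T_1>T_2$. The first component of $f_0$ is then negative, which gives $\mu'/\mu>0$. The Jacobian of the combination is thus $\mu$ times a negative definite matrix. Theorem 1 and Proposition 1 now give $N_Q\le C\tau^{-2}\log^2(1/\varepsilon)$ in the wider range $\tau\le\varepsilon^2$. This is within one logarithm of the lower bound.

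As a second example, let $f_p=g+b_p$, where $g$ is a contracting $C^2$ field and $b_1,\dots,b_{n+1}$ are affinely independent. Then $F$ has rank $n$, and the brackets $Dg\,(b_p-b_{n+1})$ span $\mathbb R^n$. If $Fu=0$ with $u\ne0$, then $\sum_pu_p\ne0$, so the system is nondegenerate. By Theorem 2(a), every such system has optimal size of order
$$\varepsilon^{-2n}+\tau^{-n}\varepsilon^{-n/(n+1)}\qquad(\tau\le\varepsilon\le c).$$
For $n=2$ and $\tau=\varepsilon^2$, this is $\varepsilon^{-14/3}$, against $\varepsilon^{-6}$ for the lattice.

## 6. Conclusion

Fitting the walls of a quantizer to the modes preserves the quantized bisimulation of [1], and the controllers derived from it, with a number of cells that is never of larger order. For the fast-sampled contracting systems of Theorems 2 and 3, the dependence on the precision improves polynomially when $m>n$ and becomes logarithmic when $m=n$. In those settings, no approximately bisimilar model has smaller order, apart from the logarithmic factors in Theorem 2(b).

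Several questions are not settled here. Our constants are large because frames overlap, and we claim no gain at particular numerical parameters. We prove no matching lower bound for $m<n$ or for $\tau\gg\varepsilon$. Finally, the lower bounds concern bisimulations, so a controller for one given specification may have a smaller representation.

## References

[1] A. Girard, Low-complexity quantized switching controllers using approximate bisimulation, *Nonlinear Analysis: Hybrid Systems* 10 (2013); arXiv:1209.4576.

[2] A. Girard, G. Pola, P. Tabuada, Approximately bisimilar symbolic models for incrementally stable switched systems, *IEEE Trans. Automat. Control* 55 (2010).

[3] A. Girard, G. J. Pappas, Approximation metrics for discrete and continuous systems, *IEEE Trans. Automat. Control* 52 (2007).

[4] A. Girard, Controller synthesis for safety and reachability via approximate bisimulation, *Automatica* 48 (2012).

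[5] J. Cámara, A. Girard, G. Gössler, Safety controller synthesis for switched systems using multi-scale symbolic models, *IEEE Conf. on Decision and Control*, 2011.

[6] E. Le Corronc, A. Girard, G. Gössler, Mode sequences as symbolic states in abstractions of incrementally stable switched systems, *IEEE Conf. on Decision and Control*, 2013.

[7] A. Saoud, A. Girard, Optimal multirate sampling in symbolic models for incrementally stable switched systems, *Automatica* 98 (2018).

[8] A. Weber, M. Rungger, G. Reissig, Optimized state space grids for abstractions, *IEEE Trans. Automat. Control* 62 (2017).

[9] G. Delimpaltadakis, G. Gleizer, An information theory of finite abstractions and their fundamental scalability limits, arXiv:2512.03977.

[10] Y. Wang, Tight streaming lower bounds for deterministic approximate counting, arXiv:2406.12149.

[11] A. Bicchi, A. Marigo, B. Piccoli, On the reachability of quantized control systems, *IEEE Trans. Automat. Control* 47 (2002).

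[12] W. Banaszczyk, New bounds in some transference theorems in the geometry of numbers, *Math. Ann.* 296 (1993).

[13] J. W. S. Cassels, *An Introduction to Diophantine Approximation*, Cambridge University Press, 1957.

[14] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, M. Sellke, Chasing nested convex bodies nearly optimally, arXiv:1811.00999.
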